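# Bootstrap of arbitrary linear statistics, up to location, in autoregressions with linearly growing volatility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Autoregressions whose volatility grows linearly have heavy tails. Their statistics may be asymptotically normal, stable or compound Poisson, or have no limit law at all. We show that a single nonparametric bootstrap covers these cases. Up to a shift in location, it estimates the law of $\sum_t\varphi_t(X_t)$ at a polynomial rate in Kolmogorov distance, uniformly over all measurable functions $\varphi_t$. We assume a drift condition, a smooth positive innovation density with rapidly decreasing tails, and Hölder continuity, up to infinity, of the rescaled trend and volatility. No shift is needed for contrasts or rare events. Under a drift condition of matching order, sample means and autocovariances may be centred at their expectations. In stable first order models with sublinear volatility, no method has this universal property uniformly over such innovation densities.

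## 1 Introduction

A bootstrap for time series is usually justified one statistic at a time: a limit theorem is proved for the data and then proved again for the resample. We ask whether a bootstrap that imitates the dynamics can be justified for all linear statistics at once, without any limit theorem. Our model is

$$X_t=m(Y_{t-1})+\sigma(Y_{t-1})\,\varepsilon_t,\qquad Y_t=(X_t,\dots,X_{t-p+1}).\tag{1.1}$$

The trend $m$, the volatility $\sigma$ and the density $f$ of the i.i.d. innovations are unknown.

For $p=1$, Franke, Kreiss and Mammen (2002) studied the *autoregression bootstrap*, which reruns (1.1) with estimated ingredients, together with two simpler schemes that keep the design fixed. All three are consistent for a kernel estimate of $m$ at a point. Neumann and Kreiss (1998) showed that a fixed design suffices for confidence bands as well. Franke, Kreiss, Mammen and Neumann (2002) proved mixing properties of the bootstrap process, which give access to further statistics with Gaussian approximations. Other schemes for Markov chains have been studied in the Gaussian regime by Horowitz (2003), Bertail and Clémençon (2006) and Choi and Ciołek (2025). For the range of validity of the linear autoregressive sieve, see Kreiss, Paparoditis and Politis (2011).

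The models that motivate (1.1) often lie outside this regime. When $\sigma$ grows linearly, as for ARCH processes, light-tailed innovations produce heavy-tailed observations (Kesten, 1973; Goldie, 1991). Large values come in clusters, and sample autocovariances can have stable limits (Davis and Mikosch, 1998; Mikosch and Stărică, 2000). Of the three processes simulated by Franke, Kreiss and Mammen, one has infinite fourth moment and another has infinite variance. Their resampling replaces $m$ and $\sigma$ by constants outside a slowly growing interval. This is harmless for smoothing at a point, but it removes the mechanism that generates the tails.

Nonnormal limits are a known obstacle even for independent data. Efron's bootstrap fails for maxima (Bickel and Freedman, 1981) and for means with stable limits (Athreya, 1987). For linear statistics it works only when the normal approximation does (Mammen, 1992). Remedies have been developed for particular statistics. They include subsampling of the mean (Kokoszka and Wolf, 2004), parametric resampling of independent data (Cornea-Madeira and Davidson, 2015), and bootstraps for tail estimators based on a growing number of exceedances (Drees, 2015; Litvinova and Silvapulle, 2020).

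We fit (1.1) on the whole state space and consider

$$S=\sum_{t=1}^n\varphi_t(X_t),\qquad S^*=\sum_{t=1}^n\varphi_t(X_t^*),\tag{1.2}$$

where $(X_t^*)$ is the bootstrap series. Suppose that $\sigma$ grows linearly and that the stability and smoothness conditions of Sections 2 and 3 hold. We prove that for some $\beta>0$, with probability tending to one as the sample size $T$ grows,

$$\sup_{\varphi_1,\dots,\varphi_n}\ \inf_{a\in\mathbb R}\ d_K\big(\mathcal L^*(S^*-a),\mathcal L(S)\big)\le C\,T^{-\beta}\log(nT)\qquad\text{for all }n .$$

Here $d_K$ is the Kolmogorov distance, $\mathcal L^*$ is the conditional law given the data, and the supremum runs over **all measurable functions**. No moments, smoothness or regular variation are required of the $\varphi_t$, and no tail index is estimated. The horizon $n$ may equal $T$, or be as large as $\exp(T^{\beta/2})$. We know of no earlier result of this scope for a nonparametric time series model.

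Heavy tails are what makes this possible. With linearly growing volatility, an extreme value is built from many ordinary innovations, whose law can be learned. With sublinear volatility, one innovation of a size never observed can decide the outcome, and Theorem 4 shows that then no estimator is uniformly consistent.

The proof couples the two series so that they are equal as often as possible. This coupling is known from the perturbation theory of Markov chains; see Johndrow and Mattingly (2017), and Rudolf and Schweizer (2018) for related bounds. The usual estimates control absolute errors, which say nothing about sets of probability $1/n$. We show that the disagreements carry a small *relative* share of the stationary mass of every set, up to a negligible remainder. We then show that every sum (1.2) is spread out enough to absorb them. Weighing a small remainder against a concentration function goes back to Kolmogorov's uniform limit theorem (Arak and Zaitsev, 1988). Conditioning on part of a chain to create independence is also classical; compare Dolgopyat and Sarig (2023).

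Section 2 describes the resampling, Section 3 states the results and Section 4 gives examples. Section 5 studies the stationary law and the fitted model. Section 6 contains the coupling and the proofs of the theorems.

## 2 How to Bootstrap the Tails

Let $|x|$ denote the maximum norm and put $\langle x\rangle=1+|x|$, for vectors and scalars. In (1.1), $\varepsilon_t$ is independent of the past. We make the following assumptions, with a constant $C_0\ge1$.

**(A1)** $m$ and $\sigma$ are measurable, $|m(x)|\le C_0\langle x\rangle$ and $\langle x\rangle/C_0\le\sigma(x)\le C_0\langle x\rangle$.

**(A2)** $\varepsilon_t$ has mean 0 and variance 1. Its density $f$ is strictly positive and continuously differentiable, and $\sup_e\langle e\rangle^R\{f(e)+|f'(e)|\}<\infty$ for every $R$.

**(A3)** There are $s>0$, $\rho\in(0,1)$ and a measurable function $V$ with $\langle x\rangle^s/C_0\le V(x)\le C_0\langle x\rangle^s$ and
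$$E[V(Y_1)\mid Y_0=x]\le\rho V(x)+C_0 .$$

The exponent $s$ may be arbitrarily small, so $X_t$ need not have a mean. Under these conditions $(Y_t)$ has a unique stationary law $\pi$ (Section 5). We observe $X_{1-p},\dots,X_T$ from the stationary process.

### 2.1 Smoothing on the Whole State Space

The map $x\mapsto u=x/\langle x\rangle$ takes $\mathbb R^p$ bijectively onto $(-1,1)^p$. Define

$$\mu(u)=m(x)/\langle x\rangle,\quad \tau(u)=\sigma(x)/\langle x\rangle,\quad U_t=Y_t/\langle Y_t\rangle,\quad R_t=X_t/\langle Y_{t-1}\rangle .$$

Then $R_t=\mu(U_{t-1})+\tau(U_{t-1})\varepsilon_t$. This is a regression with bounded coefficients on a bounded domain.

Put $T_1=\lfloor T/2\rfloor$. Consider the half-open dyadic subcubes of $[-1,1)^p$ with side $2^{1-i}$, $0\le i\le\log_2T$. Let $B(u)$ be the smallest of them that contains $u$ and at least $T^{3/4}$ of the points $U_0,\dots,U_{T_1-1}$. For large $T$ the whole cube qualifies. Let $\hat\mu(u)$ and $\hat\tau^2(u)$ be the empirical mean and variance of those $R_t$, $1\le t\le T_1$, for which $U_{t-1}\in B(u)$. Our estimates are

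$$\hat m(x)=\langle x\rangle\,\hat\mu(x/\langle x\rangle),\qquad \hat\sigma(x)=\langle x\rangle\,\hat\tau(x/\langle x\rangle).$$

Beyond the range of the data they continue linearly. No truncation point has to be chosen.

### 2.2 Autoregression Bootstrap

From the second half of the sample we compute the residuals $\hat\varepsilon_t=\{X_t-\hat m(Y_{t-1})\}/\hat\sigma(Y_{t-1})$. With a probability density $H$ and $b=T^{-1/4}$, put

$$\hat f(e)=\frac1{(T-T_1)\,b}\sum_{t=T_1+1}^T H\Big(\frac{e-\hat\varepsilon_t}{b}\Big).$$

The bootstrap series is the stationary solution of

$$X_t^*=\hat m(Y^*_{t-1})+\hat\sigma(Y^*_{t-1})\,\varepsilon^*_t,\tag{2.1}$$

where the $\varepsilon_t^*$ are i.i.d. with density $\hat f$. On the event $\Omega_T$ of Theorem 1 this solution exists, its law is unique, and it is approached geometrically fast from any starting point. Off $\Omega_T$ the bootstrap may be defined arbitrarily.

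## 3 Bootstrap Works for Every Linear Statistic

Two more conditions are needed for the estimation step.

**(B1)** $\mu$ and $\tau$ are Hölder continuous on $(-1,1)^p$, with some exponent $\gamma\in(0,1]$.

**(B2)** $H$ is Lipschitz continuous and vanishes outside $[-1,1]$.

Condition (B1) asks for local regularity of $m$ and $\sigma$, and for asymptotic homogeneity with a polynomial remainder. The exponent $\gamma$ need not be known.

Throughout, $c$ and $C$ are positive generic constants. They and $\beta$ depend only on $p$, $H$, the constants in the assumptions, and lower bounds for $f$ on compact sets. The results are therefore uniform over classes of models that share these constants. We write

$$\Delta_{T,n}=T^{-\beta}\log(nT).$$

**Theorem 1:** *Assume (A1)–(A3), (B1) and (B2). There are $\beta>0$ and events $\Omega_T$ with $P(\Omega_T)\ge1-CT^{-1/2}$ on which the following holds for all $n\ge1$ and all measurable $\varphi_1,\dots,\varphi_n:\mathbb R\to\mathbb R$.*

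*(i) There is $a\in\mathbb R$ with*
$$d_K\big(\mathcal L^*(S^*-a),\mathcal L(S)\big)\le C\Delta_{T,n}.$$

*(ii) If $\varphi_t=c_t\varphi$ with $c_t\in\{-1,0,1\}$ and $\sum_tc_t=0$, one may take $a=0$.*

*(iii) If $|\varphi_t|\le1$ and $v=\sum_t\operatorname{Var}\varphi_t(X_t)>0$, then*
$$d_K\big(\mathcal L^*(S^*-E^*S^*),\mathcal L(S-ES)\big)\le C\{\Delta_{T,n}+v^{-1/2}\log(nT)\}.$$

A bootstrap does not know the centre of $S$, so some shift is to be expected. The proof identifies $a$ as a difference of winsorized means, which exist even when $ES$ does not.

We turn to sample moments, which are unbounded and may involve several lags. Let $\varphi:\mathbb R^{\ell+1}\to\mathbb R$ be continuous and positively homogeneous of degree $q>0$. Call $\varphi$ *nondegenerate* if $\sum_{i=-\ell}^0\varphi(x_i,\dots,x_{i+\ell})$ is nonconstant in $x_0$ for some values of the other arguments. This excludes telescoping sums. The functions $x_0$, $x_0x_\ell$ and $|x_0x_\ell|$ are nondegenerate.

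**Theorem 2:** *Under the assumptions of Theorem 1, let $\varphi$ be as above, nondegenerate and of degree $q\le s$. Put $S=\sum_{t=1}^n\varphi(X_t,\dots,X_{t+\ell})$ and define $S^*$ accordingly. On $\Omega_T$, for all $n\ge1$,*
$$d_K\big(\mathcal L^*(S^*-E^*S^*),\mathcal L(S-ES)\big)\le C\{\Delta_{T,n}+n^{-1/2}\log(nT)\},$$
*where $C$ also depends on $\varphi$.*

The summands may have infinite variance. The bound is the same on both sides of the boundary between normal and stable behaviour, and on the boundary itself.

For rare events the approximation holds in total variation. Fix $\ell\ge0$. For a measurable set $B\subset\mathbb R^p$ let
$$\mathcal R_B=\{(t,X_{t-\ell},\dots,X_{t+\ell}):1\le t\le n,\ Y_t\in B\}$$
be the record of all visits to $B$, and let $\mathcal R_B^*$ be its bootstrap version.

**Theorem 3:** *Under the assumptions of Theorem 1, on $\Omega_T$, for all $n\ge1$ and all $B$ with $n\pi(B)\le2T^{2\beta}$,*
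$$d_{TV}\big(\mathcal L^*(\mathcal R^*_B),\mathcal L(\mathcal R_B)\big)\le C\Delta_{T,n},$$
*where $C$ also depends on $\ell$. The same bound holds for the joint law of the $k\le\min(n,T^{2\beta})$ largest of $X_1,\dots,X_n$ and the times at which they occur.*

Our last result shows that the lower bound on $\sigma$ in (A1) cannot be dropped, whatever method is used.

**Theorem 4:** *Let $p=1$. Let $m$ and $\sigma$ be known, measurable and locally bounded, with $\inf\sigma>0$,*
$$\limsup_{|x|\to\infty}|m(x)|/|x|<1\qquad\text{and}\qquad\lim_{|x|\to\infty}\sigma(x)/|x|=0 .$$
*Let $f_0$ be the standard normal density. There are thresholds $u_T$ and densities $f_T$, satisfying (A2) with upper and lower bounds free of $T$, with the following property. For $S=\sum_{t=1}^T1\{|X_t|>u_T\}$ and every estimate $\hat G$ of its law based on the stationary sample $X_0,\dots,X_T$,*
$$\liminf_{T\to\infty}\ \max_{f\in\{f_0,f_T\}}P_f\Big(\inf_a d_K\big(\hat G,\mathcal L_f(S+a)\big)>0.09\Big)\ge\frac14 .$$

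**Remark.** The proofs of Theorems 1–3 use the estimates only through the accuracy bound (5.4). Any parametric or nonparametric fit that satisfies it may be substituted. Our exponent $\beta$ is small and we do not claim that it is optimal. The results do not cover unsmoothed residuals or innovations with polynomial tails. They also rely on the model (1.1); for the sensitivity of model-based tail analysis to misspecification, see Drees (2008).

## 4 Examples

**Models.** Let $f$ satisfy (A2). The ARCH($p$) process has $m=0$ and $\sigma^2(x)=\alpha_0+\sum_i\alpha_ix_i^2$. If all $\alpha_i>0$, it satisfies (A1) and (B1). If also $\kappa=(1-\sum_{i\ge1}\alpha_i)/p>0$, then (A3) holds with $s=2$ and $V(x)=1+\sum_i x_i^2\sum_{j\ge i}(\alpha_j+\kappa)$.

For $p=1$, let $m$ and $\sigma>0$ be Lipschitz continuous. Suppose that, for some $\gamma'>0$ and $b_\pm>0$,
$$m(x)=a_\pm|x|+O(|x|^{1-\gamma'}),\qquad\sigma(x)=b_\pm|x|+O(|x|^{1-\gamma'})\qquad(x\to\pm\infty).$$
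Then (A1) and (B1) hold. Condition (A3) holds with $V=\langle\cdot\rangle^s$ if $E|a_\pm+b_\pm\varepsilon_1|^s<1$. Such an $s$ exists whenever $E\log|a_\pm+b_\pm\varepsilon_1|<0$. Asymmetric volatility is allowed, and $m$ need not be a contraction.

Franke, Kreiss and Mammen simulated three processes with normal innovations:

$$X_t=\sqrt{1+0.8X_{t-1}^2}\,\varepsilon_t,\qquad X_t=0.9X_{t-1}+\sqrt{0.5+0.25X_{t-1}^2}\,\varepsilon_t,\qquad X_t=4\sin X_{t-1}+\varepsilon_t .$$

The first has infinite fourth moment. Since $s=2$ is admissible, Theorem 2 applies to its autocovariances. The second has infinite variance. Since $E|0.9+0.5\varepsilon_1|\approx0.91$, Theorem 2 applies to its sample mean. The third, although much tamer, falls under Theorem 4.

**Prediction of an arbitrary loss.** Fix any measurable $\varphi$, and suppose that next period's total $\sum_{t=T+1}^{2T}\varphi(X_t)$ is to be predicted. Its difference from the observed total $\sum_{t=1}^T\varphi(X_t)$ is a contrast as in Theorem 1(ii). Add the bootstrap $\alpha/2$ and $1-\alpha/2$ quantiles of this contrast to the observed total. On $\Omega_T$ these two quantiles enclose a nonrandom interval to which the contrast belongs with probability at least $1-\alpha-C\Delta_{T,2T}$. So the prediction interval has unconditional coverage at least
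$$1-\alpha-C\Delta_{T,2T}-CT^{-1/2},$$
uniformly in $\varphi$. The loss need not have any moment.

**Kernel smoothers.** Theorem 1 covers kernel estimates of the marginal density at all locations and bandwidths simultaneously. Theorem 3, with $\ell=p$, covers any smoother of $m$ or $\sigma$ computed from a window $B$ with $n\pi(B)\le2T^{2\beta}$. This includes windows in the far tails that contain only a few observations, where no normal approximation is available.

## 5 Auxiliary Results: The Stationary Law and Uniform Convergence of the Fit

Let $P$ be the transition kernel of $(Y_t)$, and let $k(z|x)=f(\{z-m(x)\}/\sigma(x))/\sigma(x)$. By (A1) and (A2), for all $R,M>0$,

$$k(z|x)\le \frac{C_R}{\langle x\rangle}\Big(1+\frac{|z|}{\langle x\rangle}\Big)^{-R},\qquad\quad k(z|x)\ge\frac{c_M}{\langle x\rangle}\quad\text{if }|z|\le M\langle x\rangle .\tag{5.1}$$

The first bound, with $R+1$ in place of $R$, gives

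$$k(z|x)\le C_R\langle z\rangle^{-1}\min(1,\langle x\rangle/\langle z\rangle)^R.\tag{5.2}$$

We use Harris' theorem in the following form (Hairer and Mattingly, 2011, Theorems 1.2, 1.3 and 3.2). Let a Markov kernel $\Gamma$ satisfy $\Gamma W\le\rho'W+b'$, where $W\ge0$ and $\rho'<1$. Suppose that $\Gamma(z,\cdot)\ge\alpha'\nu$ on $\{W\le R'\}$, for a probability measure $\nu$, some $\alpha'>0$ and some $R'>2b'/(1-\rho')$. Then $\Gamma$ has a unique invariant law $\Pi$, $\Pi(W)\le b'/(1-\rho')$, and

$$|\Gamma^tg(z)-\Pi(g)|\le C\theta^t\{1+W(z)\}\qquad\text{for }|g|\le1 .\tag{5.3}$$

The constants $C$ and $\theta<1$ depend only on $\rho',b',\alpha',R'$.

By (A3) and (5.1), the theorem applies to $P^p$. Hence $\pi$ exists, is unique, has a density $\pi(y)$ and satisfies $\pi(V)\le C$. Covariances of bounded functions of $(Y_t)$ decay geometrically.

For $j\ge0$ put
$$A_j=\{x\in\mathbb R^p:2^j\le\langle x\rangle<2^{j+1}\},\qquad I_j=\{z\in\mathbb R:2^j\le\langle z\rangle<2^{j+1}\},\qquad\pi_j=\pi(A_j).$$

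**Lemma 5.1:** *Assume (A1)–(A3). There is $r_0>0$ such that for all $j$:*

*(i) $\pi_0\ge c$, $\ \pi_{j+1}\ge2^{-r_0}\pi_j$, and $\pi_j\ge c_M\pi_i$ if $|i-j|\le M$;*

*(ii) $\sum_{i\ge j}2^{s(i-j)}\pi_i\le C\pi_j$;*

*(iii) $c\,\pi_j2^{-jp}\le\pi(y)\le C\pi_j2^{-jp}$ on $A_j$;*

*(iv) the density of $X_t$ is at most $C\pi_j2^{-j}$ on $I_j$.*

**Proof:** Start the chain in $A_i$, where $|i-j|\le M$. By (5.1), $X_1\in I_j$ with probability at least $c_M$. The states $Y_1,\dots,Y_p$ all contain $X_1$. So $p$ further applications of (5.1) show that $Y_{p+1}$ has density at least $c_M2^{-jp}$ on $A_j$. By stationarity, $\pi(y)\ge c_M\pi_i2^{-jp}$ on $A_j$. This is the lower bound in (iii), and integration gives $\pi_j\ge c_M\pi_i$. The case $M=1$ defines $r_0$. Since $\pi(V)\le C$, a bounded number of shells carries half of the mass, and so $\pi_0\ge c$.

For (ii) let $w=C_02^{js}$, $h=(V-w)_+$ and $R=r_0+s+1$. The function $h$ vanishes unless $\langle y\rangle>2^j$. Hence $h(y)\le C2^{js}(2^{-j}\langle y\rangle)^R$, and by (5.1)
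$$Ph(x)\le C2^{js}(2^{-j}\langle x\rangle)^R .$$
On the other hand,
$$Ph-h\le PV-V+w\le-\tfrac12(1-\rho)V\qquad\text{if }\langle x\rangle\ge2^{j+M},$$
for a constant $M$ not depending on $j$. As $\pi(Ph-h)=0$, we obtain
$$\sum_{i\ge j+M}2^{si}\pi_i\le C2^{js}\sum_{i<j+M}2^{(i-j)R}\pi_i\le C2^{js}\pi_j ,$$
where the last step uses (i). The terms with $j\le i<j+M$ are covered by (i) as well. This proves (ii). From (i) and (ii),
$$\sum_i\pi_i\min(1,2^{i-j})^R\le C\pi_j .$$
Together with (5.2), this gives (iv).

It remains to prove the upper bound in (iii). Let $x=x^{(0)},\dots,x^{(p)}=y$ be successive states with new coordinates $z_1,\dots,z_p$. Put $\omega=\prod_{i=1}^p(1+|z_i|/\langle x^{(i-1)}\rangle)\ge1$. Since $\langle x^{(i)}\rangle\le\langle x^{(i-1)}\rangle+|z_i|$, we have $\langle y\rangle\le\omega\langle x^{(i)}\rangle$ for every $i$. By (5.1), the $p$-step transition density is at most
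$$C\omega^{-R-p}\prod_{i=1}^p\langle x^{(i-1)}\rangle^{-1}\le C\langle y\rangle^{-p}\omega^{-R}\le C\langle y\rangle^{-p}\min(1,\langle x\rangle/\langle y\rangle)^R .$$
Now integrate with respect to $\pi(dx)$. ∎

Fix $r=r_0+p+s+2$. We call a fit $(\hat m,\hat\sigma,\hat f)$ *$\delta$-accurate* if

$$\sup_x\frac{|\hat m(x)-m(x)|+|\hat\sigma(x)-\sigma(x)|}{\langle x\rangle}\le\delta\qquad\text{and}\qquad\sup_e\langle e\rangle^r|\hat f(e)-f(e)|\le\delta .\tag{5.4}$$

Let $k^*$ and $P^*$ be the transition density and kernel of the fitted model. Let $D(x,\cdot)$ be the image of $|k^*(z|x)-k(z|x)|\,dz$ under $z\mapsto(z,x_1,\dots,x_{p-1})$.

**Lemma 5.2:** *Assume (A1)–(A3). For a $\delta$-accurate fit with $\delta\le1/(2C_0)$,*
$$|k^*(z|x)-k(z|x)|\le\frac{C\delta}{\langle x\rangle}\Big(1+\frac{|z|}{\langle x\rangle}\Big)^{-r}.\tag{5.5}$$
*Moreover $D1\le C\delta$ and $DV\le C\delta V$, and as measures*
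$$\pi D\le C\delta\,\pi,\qquad \pi P^*\le(1+C\delta)\,\pi .\tag{5.6}$$

**Proof:** With $\zeta=z/\langle x\rangle$ we have $\langle x\rangle k(z|x)=f(\{\zeta-\mu\}/\tau)/\tau$. The true and the fitted values of $(\mu,\tau)$ lie in a fixed compact rectangle with $\tau>0$. On this rectangle $\langle(\zeta-\mu)/\tau\rangle$ is comparable to $\langle\zeta\rangle$. Replacing $f$ by $\hat f$ therefore costs at most $C\delta\langle\zeta\rangle^{-r}$. By (A2), the derivatives with respect to $\mu$ and $\tau$ are $O(\langle\zeta\rangle^{-r})$. This proves (5.5). The bounds for $D1$ and $DV$ follow because $r>s+1$.

The density of $\pi D$ at $y=(z,x_1,\dots,x_{p-1})\in A_j$ is $\int\pi(x)|k^*(z|x)-k(z|x)|\,dx_p$. Note that $1+|z|/\langle x\rangle\ge\max(1,\langle y\rangle/\langle x\rangle)$, and that $\{x_p:x\in A_i\}$ has length at most $2^{i+2}$. By Lemma 5.1 the integral is at most
$$C\delta\sum_i\pi_i2^{-ip}\min(1,2^{i-j})^r\le C\delta\,\pi_j2^{-jp}\le C\delta\,\pi(y).$$
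Here we used part (i) and $r>r_0+p$ for $i<j$, and part (ii) for $i\ge j$. Finally, $\pi P^*\le\pi P+\pi D$. ∎

**Lemma 5.3:** *Assume (A1)–(A3), (B1) and (B2). There is $\beta\in(0,1/3)$ such that the fit of Section 2 is $T^{-3\beta}$-accurate with probability at least $1-CT^{-1/2}$.*

**Proof:** We may assume that $T$ is large. For a dyadic cube $B$ and $i=1,2$, consider the martingale sum
$$\sum_{t=1}^{T_1}1\{U_{t-1}\in B\}\,\{R_t^i-E(R_t^i\mid Y_{t-1})\}.$$
Its increments have bounded moments of every order. By Burkholder's inequality, its absolute moment of order $a\ge2$ is at most $C_aT^{a/2}$. There are at most $CT^p$ cubes. Taking $a$ large, we see that all these sums are at most $T^{5/8}$ in absolute value, with probability at least $1-C/T$.

Put $\alpha=1/\{8(r_0+2p)\}$ and consider the dyadic cubes of side $g\in(T^{-\alpha},2T^{-\alpha}]$. The map $x\mapsto x/\langle x\rangle$ has Lipschitz constant at most 2, and $\langle x\rangle=1/(1-|u|)$. So each of these cubes contains the image of a cube of side $g/4$ on which $\langle x\rangle\le C/g$. By Lemma 5.1(i) and (iii), its stationary probability is at least $cg^{r_0+2p}\ge cT^{-1/8}$.

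The number of design points in such a cube has mean at least $cT^{7/8}$ and variance at most $CT$. It is thus smaller than $T^{3/4}$ with probability at most $CT^{-3/4}$. There are at most $CT^{1/16}$ such cubes. So with probability at least $1-CT^{-1/2}$ every $B(u)$ has side at most $2T^{-\alpha}$.

On both events, the local averages of $R_t$ and $R_t^2$ have stochastic error at most $T^{-1/8}$ and bias at most $CT^{-\alpha\gamma}$. Since $\tau$ is bounded away from zero,
$$\sup_u\{|\hat\mu(u)-\mu(u)|+|\hat\tau(u)-\tau(u)|\}\le C\eta,\qquad\eta=T^{-\alpha\gamma}\ge T^{-1/8}.$$

Now condition on a first half of the sample for which this holds. Given the past, $\hat\varepsilon_t$ has density $e\mapsto b_tf(a_t+b_te)$ with $|a_t|+|b_t-1|\le C\eta$. This density is uniformly within $C\eta$ of $f$. The conditional mean of $b^{-1}H(\{e-\hat\varepsilon_t\}/b)$ is therefore $f(e)+O(\eta)$. By Azuma's inequality, for fixed $e$, the average of the centred terms exceeds $T^{-1/8}$ in absolute value with probability at most $2\exp(-cT^{1/4})$. As $\hat f$ has Lipschitz constant at most $CT^{1/2}$, a grid of mesh $1/T$ yields
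$$\sup_{|e|\le T}|\hat f(e)-f(e)|\le C\eta$$
with probability at least $1-C/T$.

Let $w=\eta^{-1/(2r)}$. Since $|\hat\varepsilon_t|\le C\langle\varepsilon_t\rangle$ and all moments of $\varepsilon_t$ are finite, $\hat f$ vanishes outside $[-w,w]$ with probability at least $1-C/T$. For $|e|\le w$ we then have $\langle e\rangle^r|\hat f(e)-f(e)|\le C\eta^{1/2}$. For $|e|>w$ the same expression equals $\langle e\rangle^rf(e)\le Cw^{-r}=C\eta^{1/2}$. The claim follows with $\beta=\alpha\gamma/7$. ∎

## 6 Coupling Results and Proofs

Assume (A1)–(A3) and fix a $\delta$-accurate fit, where $\delta\le\delta_0$ for a sufficiently small constant $\delta_0$. The fit is now treated as nonrandom, and $(X_t)$ denotes a fresh copy of the true series. Constants may depend on a fixed lag $\ell\ge0$. Put $d=p+\ell+1$.

We define a Markov chain $Z_t=(Y_t,Y_t^*)$ with kernel $\Gamma$. In state $(x,x^*)$, draw $(X_{t+1},X_{t+1}^*)$ from the maximal coupling of $k(\cdot|x)$ and $k^*(\cdot|x^*)$. That is, the two values coincide with subprobability density $\min(k,k^*)$. Otherwise they are drawn independently from the normalized remainders. Let $W(x,x^*)=V(x)+V(x^*)$.

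**Lemma 6.1:** *The kernels $P^*$ and $\Gamma$ have unique invariant laws. In the stationary coupled chain, $(X_t)$ is the stationary true series and $(X^*_t)$ is the stationary bootstrap series. There is $\theta<1$ with the following two properties.*

*(i) If $\xi_t$ is a function of $Z_{t-d},\dots,Z_{t+d}$ with $|\xi_t|\le2$, then $|\operatorname{Cov}(\xi_t,\xi_u)|\le C\theta^{|t-u|}$.*

*(ii) For all $t'\le t$ and $L\ge1$,*
$$E\big[W(Z_t);\ Y_u\ne Y_u^*\text{ for all }u\in[t'-L,t']\big]\le C\theta^L .$$

**Proof:** By Lemma 5.2, $P^*V\le(\rho+C\delta)V+C_0$. Hence $\Gamma^pW\le\rho'W+b'$ with $\rho'=(1+\rho)/2$ and $b'=2pC_0$. Fix $R'>2b'/(1-\rho')$.

By (5.1) and (5.5), $k$ and $k^*$ are bounded below for $|z|\le1$ and bounded states, provided that $\delta_0$ is small. Thus $\Gamma^p\ge\alpha'\nu$ on $\{W\le R'\}$, where $\nu$ is uniform on $\{(y,y):y\in[-1,1]^p\}$. Harris' theorem applies to $\Gamma^p$, and in the same way to $(P^*)^p$. Each component of $Z_t$ moves according to its own kernel, so uniqueness identifies the two marginal series. Part (i) follows from (5.3) and $EW(Z_0)\le C$.

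Let $\Gamma_0$ be $\Gamma^p$ restricted to targets off the diagonal, and put $a=\alpha'/\{2(R'+b')\}$. Then
$$\Gamma_0(1+aW)\le\begin{cases}1-\alpha'/2&\text{on }\{W\le R'\},\\ 1+\tfrac12(1+\rho')aW&\text{on }\{W>R'\}.\end{cases}$$
So $\Gamma_0(1+aW)\le\theta_1(1+aW)$ for some $\theta_1<1$. Iterate this $\lfloor L/p\rfloor$ times, ending at time $t'$, and use $E[W(Z_t)\mid Z_{t'}]\le W(Z_{t'})+C$. This gives (ii). ∎

From now on the coupled chain is stationary. Given $n$, choose an integer $L$ with
$$4\le L\le C\log(n/\delta),\qquad nL\theta^L\le\delta .$$
The bounds that we aim at are trivial if $\delta^{1/3}L>1$, so we assume $\delta^{1/3}L\le1$.

Let $\xi_t$ be as in Lemma 6.1(i). Bound the covariances at lags up to $L$ by the Cauchy–Schwarz inequality, and the others by the lemma. This gives

$$\operatorname{Var}\Big(\sum_{t=1}^n\xi_t\Big)\le C\Big(L\sum_{t=1}^nE\xi_t^2+\delta\Big).\tag{6.1}$$

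The next result says that the two series disagree on only a small fraction of their visits to any set. Let $E_t$ be the event that $Y_u\ne Y^*_u$ for some $u$ with $|u-t|\le\ell$.

**Proposition 6.1:** *For every measurable $g$ with $0\le g\le C_0V$, and in particular for $0\le g\le1$,*
$$E\big[g(Y_t)+g(Y_t^*);\,E_t\big]\le C\{\delta L\,\pi(g)+\theta^L\}.$$

**Proof:** Let $G_u=\{Y_u=Y^*_u,\ Y_{u+1}\ne Y^*_{u+1}\}$ be the event of a separation at time $u$. The law of $Y_u$ restricted to $\{Y_u=Y_u^*\}$ is at most $\pi$. From a common state $x$, the laws of $Y_{u+1}$ and $Y^*_{u+1}$ restricted to $G_u$ are both at most $D(x,\cdot)$. For $t-L-\ell\le u<t$, (5.6) and $\delta L\le1$ therefore give
$$E[g(Y_t)+g(Y_t^*);G_u]\le\pi D\{P^{t-u-1}+(P^*)^{t-u-1}\}g\le C\delta(1+C\delta)^{L+\ell}\pi(g)\le C\delta\,\pi(g).\tag{6.2}$$

If $Y_t\ne Y_t^*$, then either the chains do not meet in $[t-L,t]$, or $G_u$ occurs for some $u\in[t-L,t-1]$. By (6.2) and Lemma 6.1(ii), the assertion holds with $\{Y_t\ne Y^*_t\}$ in place of $E_t$. In particular, $Eg(Y_t^*)\le C\{\pi(g)+\theta^L\}$.

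On $E_t$, either the chains do not meet in $[t-\ell-L,t-\ell]$, or $G_u$ occurs for some $u\in[t-\ell-L,t+\ell-1]$. The first case and the indices $u<t$ are treated as before. For $u\ge t$, the conditional probability of $G_u$ given the past up to time $u$ is at most $\sup D1\le C\delta$. Each of these $\ell$ terms is thus at most $C\delta\{\pi(g)+\theta^L\}$. ∎

We next bound the concentration function $Q(S,\lambda)=\sup_zP(z\le S\le z+\lambda)$ of a sum
$$S=\sum_{t=1}^n\varphi_t(X_t,\dots,X_{t+\ell}).$$
Given all other observations, $X_t$ has conditional density proportional to $\prod_{i=0}^pk(X_{t+i}|Y_{t+i-1})$, regarded as a function of $X_t$. Let $X_t'$ be a conditionally independent draw from this density. Let $\psi_t(X_t)$ be the sum of those terms of $S$ that involve $X_t$, with the other arguments suppressed. Define
$$\eta_t=E\Big[\min\Big(1,\frac{\{\psi_t(X_t)-\psi_t(X'_t)\}^2}{\lambda^2}\Big)\,\Big|\,X_u,\ u\ne t\Big],\qquad\Lambda=\sum_{t=1}^nE\eta_t .$$
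Note that $\eta_t$ is a function of the $X_u$ with $0<|u-t|<d$.

**Lemma 6.2:** *(i) $Q(S,\lambda)\le C(\Lambda^{-1/2}+L/\Lambda)$.*

*(ii) The joint density of the $2d$ variables $X_{t-d+1},\dots,X_{t+d-1},X_t'$ is at least $c_M\pi_j2^{-2dj}$ wherever each coordinate $z$ satisfies $2^j/M\le\langle z\rangle\le M2^j$.*

**Proof:** (i) We may assume $\Lambda\ge d$. Choose a residue class $J\subset\{1,\dots,n\}$ modulo $d$ with $\Lambda_J=\sum_{t\in J}E\eta_t\ge\Lambda/d$, and condition on all $X_u$ with $u\notin J$. No factor of the joint density and no term of $S$ involves two indices from $J$. So the $X_t$, $t\in J$, are conditionally independent, and $S$ equals $\sum_{t\in J}\psi_t(X_t)$ plus a constant.

Esseen's inequality (Esseen, 1968; see also Petrov, 1995, Chapter 2) states that for independent $\xi_t$ with independent copies $\xi_t'$,
$$Q\Big(\sum_t\xi_t,\lambda\Big)\le C\Big(\sum_tE\min\{1,(\xi_t-\xi_t')^2/\lambda^2\}\Big)^{-1/2},$$
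with an absolute constant $C$. Thus the conditional concentration function of $S$ is at most $C(\sum_{t\in J}\eta_t)^{-1/2}$. Since $\eta_t^2\le\eta_t$, (6.1) and Chebyshev's inequality give
$$P\Big(\sum_{t\in J}\eta_t<\Lambda_J/2\Big)\le CL/\Lambda_J .$$
This proves (i).

(ii) By Lemma 5.1 and (5.1), the first $2d-1$ variables have joint density at least $c_M\pi_j2^{-(2d-1)j}$ at such points. The unnormalized conditional density of $X'_t$ is at least $c_M2^{-(p+1)j}$. By (5.2), its normalizing constant is at most
$$\int k(z|Y_{t-1})\,dz\ \prod_{i=1}^p\frac{C}{\langle X_{t+i}\rangle}\le C_M2^{-pj}.$$
So the conditional density of $X_t'$ is at least $c_M2^{-j}$. ∎

For functions of one observation, resampling a single value recovers a fixed share of the whole variability. This is a Poincaré inequality, which we prove by a path argument as for the discrete Hardy inequality.

**Lemma 6.3:** *Let $\ell=0$ and let $\varphi_t(X_t)$ have median 0. Then, for all $\lambda>0$,*
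$$E\min(1,\varphi_t(X_t)^2/\lambda^2)\le C\,E\eta_t .$$

**Proof:** The function $d_\varphi(z,z')=\min(1,|\varphi_t(z)-\varphi_t(z')|/\lambda)$ satisfies the triangle inequality. Let $\zeta_j$ be uniform on $I_j$ and let $\zeta$ be uniform on $I_0$. Take these variables independent of each other and of $X_t$. Put $e_j=E\,d_\varphi(\zeta_j,\zeta_{j+1})^2$.

Apply Lemma 6.2(ii) on the disjoint sets where $X'_t\in I_{j+1}$ and all other coordinates lie in $I_j$. This gives
$$E\eta_t\ge c\sum_j\pi_je_j .$$
By Minkowski's inequality, $E\,d_\varphi(\zeta_0,\zeta)^2\le4e_0$. For $j\ge1$, Minkowski's inequality and then the Cauchy–Schwarz inequality give
$$E\,d_\varphi(\zeta_j,\zeta)^2\le\Big(\sum_{i<j}\sqrt{e_i}\Big)^2\le C\sum_{i<j}2^{s(j-i)}e_i .$$
Lemma 5.1(iv) and (ii) now yield
$$E\,d_\varphi(X_t,\zeta)^2\le C\pi_0e_0+C\sum_ie_i\sum_{j>i}2^{s(j-i)}\pi_j\le C\sum_i\pi_ie_i .$$

Let $\tilde X$ be an independent copy of $X_t$. Since 0 is a median,
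$$P(|\varphi_t(X_t)|\ge w)\le2P(|\varphi_t(X_t)-\varphi_t(\tilde X)|\ge w)\qquad\text{for all }w>0 .$$
Hence $E\min(1,\varphi_t(X_t)^2/\lambda^2)\le2E\,d_\varphi(X_t,\tilde X)^2\le8E\,d_\varphi(X_t,\zeta)^2$. ∎

**Proof of Theorem 1:** Let $\Omega_T$ be the event of Lemma 5.3, with $\delta=T^{-3\beta}$. For the boundedly many $T$ with $\delta>\delta_0$ we take $\Omega_T$ empty. Then $\delta^{1/3}L\le C\Delta_{T,n}$. Put $N_0=\delta^{-2/3}/L\ge1$.

Suppose that $\lambda>0$ and $a$ satisfy

$$P(|S^*-S-a|>\lambda)\le C\delta L^2N_0\qquad\text{and}\qquad\Lambda\ge cN_0 .\tag{6.3}$$

Then Lemma 6.2(i) gives

$$d_K(\mathcal L(S^*-a),\mathcal L(S))\le C\delta L^2N_0+Q(S,\lambda)\le C\big(\delta L^2N_0+N_0^{-1/2}+L/N_0\big)\le C\delta^{1/3}L .\tag{6.4}$$

(i) Subtracting a constant from $\varphi_t$ changes $S$ and $S^*$ by the same amount. So we may assume that each $\varphi_t(X_t)$ has median 0. The function
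$$N(\lambda)=\sum_{t=1}^nE\min(1,\varphi_t(X_t)^2/\lambda^2)$$
is continuous and nonincreasing. It tends to 0 as $\lambda\to\infty$, and $N(0+)=\sum_tP(\varphi_t(X_t)\ne0)$.

Suppose first that $N(\lambda)=N_0$ has no solution, so that $N(0+)\le N_0$. Proposition 6.1, applied to the indicators of $\{\varphi_t\ne0\}$, gives
$$P(S\ne S^*)\le C(\delta LN_0+\delta)\le C\delta^{1/3}.$$
The claim then holds with $a=0$.

Otherwise choose $\lambda$ with $N(\lambda)=N_0$. By Lemma 6.3, $\Lambda\ge cN_0$. Let $\varphi_t^\lambda=\max(-\lambda,\min(\lambda,\varphi_t))$ and put
$$S_1=\sum_{t=1}^n\{\varphi^\lambda_t(X_t^*)-\varphi_t^\lambda(X_t)\},\qquad a=ES_1 .$$
We have $S^*-S=S_1$ unless, for some $t$, $X_t\ne X_t^*$ and one of $|\varphi_t(X_t)|$, $|\varphi_t(X_t^*)|$ exceeds $\lambda$. Apply Proposition 6.1 to $g(y)=\min(1,\varphi_t(y_1)^2/\lambda^2)$ and sum over $t$. It shows that this exceptional event has probability at most $C\delta LN_0$. It also shows that
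$$\lambda^{-2}\sum_{t=1}^nE\{\varphi^\lambda_t(X_t^*)-\varphi_t^\lambda(X_t)\}^2\le C\delta LN_0 .$$
By (6.1), $\operatorname{Var}(S_1/\lambda)\le C\delta L^2N_0$. Chebyshev's inequality gives (6.3), and (6.4) proves (i).

(ii) As a median of $c_t\varphi(X_t)$ choose $c_t$ times a fixed median of $\varphi(X_0)$. Winsorization at $\pm\lambda$ is an odd map, and both series are stationary. So $ES_1$ is a multiple of $\sum_tc_t$, and it vanishes.

(iii) A $\delta$-accurate fit remains accurate if $\delta$ is increased. We may therefore run the argument with $\delta=\max(T^{-3\beta},v^{-3/2})$. If this exceeds $\delta_0$, there is nothing to prove. After subtracting medians we have $|\varphi_t|\le2$ and $N(2)\ge v/4\ge N_0$. So we can choose $\lambda\ge2$. Then $\varphi_t^\lambda=\varphi_t$ and $a=ES^*-ES$, and (6.4) is the assertion. ∎

**Proof of Theorem 2:** We verify (6.3) with $\delta=\max(T^{-3\beta},n^{-3/2})$ and $a=E(S^*-S)$. We may assume that $\delta\le\delta_0$ and $n\ge2\ell$. Since $N_0\le n$, there is $\lambda\ge1$ such that
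$$n\pi(g_1)=N_0,\qquad\text{where }g_1(y)=\min(1,\langle y\rangle^{2q}/\lambda^2).$$

By homogeneity, $|\varphi(X_t,\dots,X_{t+\ell})|\le C_\varphi\max_{0\le i\le\ell}\langle Y_{t+i}\rangle^q$, and likewise for the bootstrap series. If the $t$-th terms of $S$ and $S^*$ differ, then $E_{t+i}$ occurs for every $i=0,\dots,\ell$.

Write $S^*-S=S_1+S_2$, where $S_1$ is formed from the terms winsorized at $\pm\lambda$. As before, Proposition 6.1 and (6.1) give $\operatorname{Var}(S_1/\lambda)\le C\delta L^2N_0$.

For $S_2$ use the function
$$g_2(y)=\lambda^{-1}\langle y\rangle^q\,1\{\langle y\rangle^q>\lambda/C_\varphi\}.$$
It satisfies $g_2\le C_0V$, because $q\le s$ and $\lambda\ge1$. Let $A_j$ be the first shell on which $g_2$ is not identically zero. Then $2^{jq}$ is comparable to $\lambda$, and Lemma 5.1(ii) gives
$$\pi(g_2)\le C\sum_{i\ge j}2^{q(i-j)}\pi_i\le C\pi_j\le C\pi(g_1).$$
By Proposition 6.1, $E|S_2|/\lambda\le C\delta LN_0$. Chebyshev's inequality for $S_1$ and Markov's inequality for $S_2-ES_2$ prove the first part of (6.3).

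Now let $\ell<t\le n$. By nondegeneracy and continuity, there is a compact box in $\mathbb R^{2d}$ with nonempty interior on which no coordinate vanishes and $|\psi_t(X_t)-\psi_t(X_t')|\ge c$. On the dilation of this box by $2^j$, the difference is at least $c2^{jq}$. Each point belongs to a bounded number of these dilations. Lemma 6.2(ii) therefore gives
$$E\eta_t\ge c\sum_j\pi_j\min(1,2^{2jq}/\lambda^2)\ge c\,\pi(g_1).$$
Hence $\Lambda\ge cN_0$, and (6.4) completes the proof. ∎

**Proof of Theorem 3:** Take $\delta=T^{-3\beta}$. The two records coincide unless, for some $t\le n$, the event $E_t$ occurs and $Y_t$ or $Y_t^*$ lies in $B$. By Proposition 6.1 with $g=1_B$, this has probability at most $C\{\delta Ln\pi(B)+\delta\}\le C\Delta_{T,n}$.

For the order statistics put $N=2T^{2\beta}$. If $n\le N$, take $B=\mathbb R^p$. Otherwise take $B=\{y:y_1>u\}$, with $u$ chosen so that $n\pi(B)=N$. By (6.1), the true series visits $B$ fewer than $N/2$ times with probability at most $CL/N\le C\Delta_{T,n}$. If it visits $B$ at least $N/2$ times and the records coincide, then the $k$ largest values of the two series coincide, and so do their times. ∎

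**Proof of Theorem 4:** Under $f_0$, Minkowski's inequality gives a drift condition for $\langle x\rangle^a$, for every $a\ge1$. So the stationary law has all moments. Hence there are $u_T\to\infty$ with $u_T=T^{o(1)}$ and $TP_{f_0}(|X_0|>u_T)\to0$. In particular, $P_{f_0}(S=0)\to1$.

Put $w=u_T^2$. For large $T$, let $f_T$ be the density of
$$\Big(1-\frac1T\Big)\,\mathcal N\Big(0,\,1-\frac{w^2}{T-1}\Big)+\frac1{2T}\,\mathcal N(w,1)+\frac1{2T}\,\mathcal N(-w,1).$$
This law has mean 0 and variance 1. Since $w^R/T\to0$ for every $R$, (A2) holds with bounds free of $T$.

Both chains satisfy the conditions of Harris' theorem with $W=\langle\cdot\rangle$ and common constants. Their kernels differ by $O(w^2/T)$ in total variation. Comparing them over $\lceil\log T\rceil$ steps and using (5.3), we see that the total variation distance between their stationary laws tends to 0.

Under $f_T$, let $G$ be the event that $\varepsilon_1,\dots,\varepsilon_T$ all come from the first mixture component. Then $P_{f_T}(G)\to e^{-1}$. Since $T(w^2/T)^2\to0$, the conditional law of the sample given $G$ approaches its law under $f_0$ in total variation. Thus, uniformly over events $A$ determined by the sample,

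$$P_{f_T}(A)\ge e^{-1}P_{f_0}(A)-o(1).\tag{6.5}$$

Off $G$, apart from an event of probability $o(1)$, there is a $t\le T$ with $|\varepsilon_t|>w/2$. For such a $t$, either $|X_{t-1}|>u_T$, or
$$|X_t|\ge\tfrac12w\inf\sigma-C\langle u_T\rangle>u_T .$$
As $P_{f_T}(|X_0|>u_T)\to0$, we conclude that $P_{f_T}(S=0)\to e^{-1}$.

The largest atom of the law of $S$ thus tends to 1 under $f_0$, and is at most $1-e^{-1}+o(1)$ under $f_T$. The size of the largest atom is shift invariant and has Lipschitz constant 2 with respect to $d_K$. So even after shifting, the two laws are at distance at least $e^{-1}/2-o(1)$, which exceeds $0.18$ for large $T$. No estimate can be within $0.09$ of both.

Let $q_0$ and $q_T$ be the two error probabilities in the theorem. By (6.5), $q_T\ge e^{-1}(1-q_0)-o(1)$. Hence $\max(q_0,q_T)\ge(1+e)^{-1}-o(1)$, and $(1+e)^{-1}>1/4$. ∎
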